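\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\Ball{\mathbb{B}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\m{\mathbf{m}}
\def\ans{\mathbf{a}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\tO{\widetilde{O}}
\def\Nep{N_{\rm ep}}
\def\winit{\w_{\rm init}}
\def\Loc{\mathrm{Loc}}
\def\Inc{\mathrm{Inc}}
\def\dec{\mathrm{dec}}
\def\clip{\mathrm{clip}}

\title{Near-Optimal Stochastic Optimization of NDCG Surrogates\\ with Any Number of Query-Item Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
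\maketitle

\begin{abstract}
The smooth surrogates of NDCG and top-$K$ NDCG are averages of $n$ compositional or bilevel terms, one for each relevant query-item pair. The algorithms SONG and K-SONG find an $\epsilon$-stationary point with $O(n\epsilon^{-4})$ stochastic oracle calls. Later methods need $O(n\epsilon^{-3})$ calls, or $\tO(\epsilon^{-4})$ calls if the bound is to be free of $n$. We show that $\tO(\epsilon^{-3})$ calls suffice, whatever the number of pairs, the lengths of the lists and the size of the model. The exponent matches the lower bound for ordinary stochastic optimization. The result holds for every compositional bilevel problem with inner functions of fixed dimension and lower-level variables of dimension at most two. It uses the conditions of the K-SONG analysis and the usual mean-square smoothness, and no higher derivatives. For lower-level variables of any fixed dimension $d_\lambda\ge3$ the exponent is $4-4/(d_\lambda+2)$. The method is a binary tree of sample pools. A pool near the leaves does not estimate its inner values accurately. It learns weights over their possible values from noisy scalar answers of its parent.
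\end{abstract}

\section{Introduction}

Rankings in search and recommendation are commonly judged by NDCG \citep{jarvelin}, which rewards each relevant item according to a logarithmic discount of its rank. The top-$K$ variant rewards only the first $K$ positions. Both the rank of an item and the score needed to enter the top $K$ depend on the whole list, so a mini-batch does not give an unbiased gradient of a smooth surrogate.

\citet{qiu22} wrote the top-$K$ surrogate as a compositional bilevel problem with $n$ blocks, one for each relevant query-item pair. Their main theorem shows that K-SONG finds an $\epsilon$-stationary point in $O(\max\{\frac{n}{B_1B_2\epsilon^4},\frac{1}{\min\{B_1,B_2\}\epsilon^4}\})$ iterations, each of which samples $B_1$ blocks and $B_2$ items per block. At best this is $O(n\epsilon^{-4})$ oracle calls. The factor $n$ is large: one of their datasets has about $9\times10^7$ interactions.

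Two obstacles have kept later work from an $n$-free rate of $\epsilon^{-3}$. A method that tracks the inner value of every block pays for all $n$ of them. A method that draws new blocks at each step must repeatedly estimate inner values to accuracy $\epsilon$, at $\epsilon^{-2}$ calls each time. One would like to follow a small random pool of blocks for many steps. But the iterates then depend on the pool, and the pool may stop being representative.

In this paper, we give an algorithm, Tree-SONG, that reuses blocks and corrects for this dependence. Table~\ref{tab} compares it with earlier methods. Our contributions are as follows.
\begin{itemize}
\item We prove that $\tO(\epsilon^{-3})$ oracle calls suffice for the NDCG and top-$K$ NDCG surrogates, under the conditions of \citet{qiu22}, with no dependence on $n$ (Theorem~\ref{thm:ndcg}).
\item For the general problem, with inner dimension $d_g$ and lower-level dimension $d_\lambda$, we prove the bound $\tO(\sqrt{d_g}\,\epsilon^{-\max\{3,\,4-4/(d_\lambda+2)\}})$ (Theorem~\ref{thm:main}). To our knowledge this is new even when there is no lower-level problem.
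\item We develop an estimator for adaptively chosen vector means in which part of each sample is expensive to observe (Lemma~\ref{lem:tree}).
\end{itemize}
These results concern oracle complexity. The arithmetic cost is independent of $n$, but it is a larger polynomial in $1/\epsilon$ (Appendix~\ref{app:cost}). We report no experiments.

\begin{table}[t]
\centering\small
\caption{Oracle calls for an $\epsilon$-stationary point. MSS is mean-square smoothness (Assumption~\ref{ass:2}), which holds for the NDCG surrogates. The last row is for $d_g=O(1)$ and $d_\lambda\le2$; the surrogates have $d_g=d_\lambda=1$.}\label{tab}
\begin{tabular}{llll}
\toprule
Work & Problem & Further conditions & Calls\\
\midrule
\citet{qiu22} & compositional bilevel & & $O(n\epsilon^{-4})$\\
\citet{jiang22,jiang26} & compositional & MSS & $O(n\epsilon^{-3})$\\
\citet{bsvrb} & bilevel & MSS & $O(n\epsilon^{-3})$\\
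\citet{hu21,hu23} & compositional; bilevel & & $\tO(\epsilon^{-4})$\\
\citet{he23} & compositional & MSS, five derivatives of $f_i$ & $O(\epsilon^{-3.5})$\\
\citet{jiang26} & compositional & MSS, linear $\nabla f_i$ & $O(\epsilon^{-3})$\\
This paper & compositional bilevel & MSS & $\tO(\epsilon^{-3})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

{\bf NDCG Optimization.} We use the objectives of \citet{qiu22} unchanged. An appendix of that paper and its journal version \citep{qiu25} add variance reduction and reach the rate $\epsilon^{-3}$. They keep an estimator for every block, and their bounds grow with $n$.

{\bf Stochastic Compositional Optimization.} \citet{wang22} studied finite-sum coupled compositional problems in general. The MSVR estimator gives $O(n\epsilon^{-3})$ calls \citep{jiang22}, and \citet{jiang26} remove the factor $n$ when the outer gradients are linear. Bounds free of $n$ also come from conditional stochastic optimization, where multilevel Monte Carlo gives $\tO(\epsilon^{-4})$ \citep{hu21}. \citet{hu24} combine multilevel estimators with variance reduction for abstract hierarchies of biased oracles. Such debiasing becomes more effective when the outer functions have more derivatives. For instance, \citet{he23} obtain $O(\epsilon^{-3.5})$, and $O(\epsilon^{-3.25})$ for a particular $n$, when $\nabla f_i$ has four bounded derivatives. We assume only that $\nabla f_i$ is Lipschitz, so the Lipschitz constants of the differences between levels need not decay. Our outer telescoping sum follows multilevel Monte Carlo \citep{giles} and nested variance reduction \citep{spider,snvrg}.

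{\bf Stochastic Bilevel Optimization.} With $n$ lower-level problems, \citet{bsvrb} obtain $O(n\epsilon^{-3})$ calls and \citet{hu23} obtain $\tO(\epsilon^{-4})$. These bounds do not depend on the lower-level dimension. Ours does, and it improves on them when that dimension is small, as it is for a top-$K$ threshold. We invert Hessians by the Neumann series of \citet{ghadimi18}.

{\bf Adaptive Data Analysis.} Adding noise to answers allows a sample to be reused \citep{dwork15,bassily16}. The closest work in technique is \citet{gribelyuk26}. They answer $T$ adaptive scalar questions to accuracy $\alpha$ with $\tO(\sqrt T/\alpha+\alpha^{-2})$ samples, using a hierarchy of reweighted samples in which corrections become rarer toward the top. The path above the root of our tree is a mean-square variant of that hierarchy, and likelihood ratios serve as reference weights in both analyses. We claim no novelty for that part. Weights on unknown attributes come from private multiplicative weights \citep{hardt10}, which \citet{ghazi24} extended to vector questions and partly public records. Our accumulation of squared errors resembles the $H^\infty$ analysis of LMS \citep{hassibi}. The new ingredients are the tree of time windows, whose nodes never observe their hidden states, and the reduction of compositional bilevel optimization to it.

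\section{Preliminaries}

A query $q$ has a list $\cS_q$ of $N_q$ items. An item $\x^q_i$ has relevance $y^q_i$ and score $h_q(\x^q_i;\w)$, where $\w\in\R^d$. Let $\cS$ be the set of relevant query-item pairs, let $\ell(t)=\max\{0,t+c\}^2$, and let $Z^K_q$ be the ideal top-$K$ DCG. For $\varepsilon\in(0,1)$ and smoothing parameters $\tau_1,\tau_2>0$, put
\begin{gather*}
g_{q,i}(\w)=\frac1{N_q}\sum_{\x\in\cS_q}\ell\big(h_q(\x;\w)-h_q(\x^q_i;\w)\big),\qquad
f_{q,i}(u)=\frac{1-2^{y^q_i}}{Z_q^K\log_2(N_qu+1)},\\
L_q(\w,\lambda)=\frac{K+\varepsilon}{N_q}\lambda+\frac{\tau_2}{2}\lambda^2+\frac{\tau_1}{N_q}\sum_{\x\in\cS_q}\ln\big(1+e^{(h_q(\x;\w)-\lambda)/\tau_1}\big).
\end{gather*}
Let $\lambda_q(\w)$ minimize $L_q(\w,\cdot)$, and let $\psi$ be a smoothed indicator. The top-$K$ surrogate is the average over $\cS$ of $\psi(h_q(\x^q_i;\w)-\lambda_q(\w))f_{q,i}(g_{q,i}(\w))$. The NDCG surrogate has $\psi\equiv1$ and is normalized by the full ideal DCG. Both are instances, with $n=|\cS|$ and $d_g=d_\lambda=1$, of
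\begin{equation}\label{eq:prob}
\min_{\w\in\R^d}F(\w):=\frac1n\sum_{i=1}^n\psi_i(\w,\lambda_i(\w))f_i(g_i(\w)),\qquad
\lambda_i(\w)=\arg\min_{\lambda\in\R^{d_\lambda}}L_i(\w,\lambda),
\end{equation}
where $g_i:\R^d\to\R^{d_g}$. We call $z_i(\w)=(g_i(\w),\lambda_i(\w))$ the \emph{state} of block $i$.

In one \emph{oracle call}, the algorithm names a block $i$ and at most two points $(\w,\lambda)$. The oracle draws a new sample $\xi$ for that block. At each point it returns $\psi_i$, $\nabla\psi_i$ and the five estimates
\begin{equation}\label{eq:oracle}
g_i(\w;\xi),\quad\nabla g_i(\w;\xi),\quad\nabla_\lambda L_i(\w,\lambda;\xi),\quad\nabla^2_{\w\lambda}L_i(\w,\lambda;\xi),\quad\nabla^2_{\lambda\lambda}L_i(\w,\lambda;\xi).
\end{equation}
The functions $f_i$ are known. For NDCG, $\xi$ is one item of the list. Norms are Euclidean or operator norms, $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$, and $\Ball$ is the unit ball of $\R^d$.

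\begin{ass}\label{ass:1}
There are constants $C\ge1$, $\mu\in(0,1]$ and $\Delta_F,\Lambda>0$ such that for all $i$:
\begin{itemize}
\item $\psi_i,f_i,g_i$ are $C$-Lipschitz and $C$-smooth, and $|\psi_i|,|f_i|\le C$.
\item $L_i$ is twice continuously differentiable, $\nabla^2_{\w\lambda}L_i$ and $\nabla^2_{\lambda\lambda}L_i$ are $C$-Lipschitz, $\|\nabla^2_{\w\lambda}L_i\|\le C$, and $\mu I\preceq\nabla^2_{\lambda\lambda}L_i(\w,\lambda;\xi)\preceq CI$.
\item The estimates \eqref{eq:oracle} are unbiased and have variance at most $C^2$.
\item The initial point satisfies $F(\winit)-\inf F\le\Delta_F$ and $\|\lambda_i(\winit)\|\le\Lambda$.
\end{itemize}
\end{ass}

\begin{ass}\label{ass:2}
Each estimate in \eqref{eq:oracle} is $C$-Lipschitz as a map from $(\w,\lambda)$ to $L^2$.
\end{ass}

\noindent{\bf Remark:} Assumption~\ref{ass:1} is that of \citet{qiu22}, with $\Lambda$ in place of their initial tracking error. Assumption~\ref{ass:2} is the standard condition for variance reduction, and the analysis of their faster variant uses it too. Without it $\epsilon^{-4}$ cannot be improved even in ordinary stochastic optimization \citep{arjevani}. For NDCG it follows from their conditions on the scores (Appendix~\ref{app:ndcg}).

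\medskip
The step length will be $\eta=2^{-J}$, where $J\ge1$ is an integer and $\eta$ equals $\epsilon$ up to logarithms. Constants in $O(\cdot)$ depend only on $C,\mu,\Delta_F,d_\lambda$. The notation $\tO(\cdot)$ also hides powers of $\log(2/\eta)$, $\log(2d_g)$ and $\log(2+\Lambda)$, with exponents depending only on $d_\lambda$. Nothing depends on $n$ or $d$.

\section{Estimating Adaptive Means with Hidden States}\label{sec:tree}

We first solve an estimation problem that does not mention optimization. Let $\cD$ be a distribution on a set $\cX$ of \emph{records}, let $\Theta$ be a finite set, and let $T=2^j$. A \emph{window} is a set $\{b2^h,\dots,(b+1)2^h-1\}\subseteq\{0,\dots,T-1\}$ with integers $b,h\ge0$.

In round $s=0,\dots,T-1$, an analyst presents a map $Q_s:\cX\to\Ball$ and receives an estimate $\ans_s$ of $\bar Q_s=\E_{x\sim\cD}Q_s(x)$. For each window $I\ni s$ the analyst also presents a \emph{candidate map} $Q^I_s:\cX\times\Theta\to\Ball$ such that
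\begin{equation}\label{eq:consistent}
Q_s(x)=Q^I_s(x,\theta_I(x))\qquad\text{for all }x\in\cX.
\end{equation}
The \emph{hidden state} $\theta_I:\cX\to\Theta$ is fixed in the first round of $I$. The analyst's choices may depend on the earlier estimates and on independent randomness. In our application $Q_s$ and $\theta_I$ are expensive to evaluate, while $Q_s^I$ is cheap when $I$ is short.

Fix $\alpha\in(0,1]$. Let $M$ be the least power of two with $M\ge\alpha^{-2}\max\{1,\ln|\Theta|\}$, and set
\begin{equation}\label{eq:par}
\kappa=4\log_2M+10,\quad k=\lceil4\kappa\sqrt M/\alpha\rceil,\quad B=2\sqrt{\ln(6/\alpha)},\quad H=\log_2(TM).
\end{equation}
We use three kinds of nodes.
\begin{itemize}
\item The \emph{window nodes} form a binary tree. A window $I$ of length $2^h$ is a node $v$ of height $h$, with $\Theta_v=\Theta$, $Q^v_s=Q^I_s$ and $\theta_v=\theta_I$.
\item Above the root there is one \emph{path node} at each height $j+1,\dots,H$. Here $\Theta_v$ is a single point, $\theta_v$ is constant, and $Q^v_s=Q_s$.
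\item The \emph{terminal node} has height $H+1$.
\end{itemize}
Each non-terminal node $v$ has its own pool $X_v$ of $k$ independent records. It also has a function $c_v:\cX\times\Theta_v\to\R$, initially zero, which it stores only on the pool. This function defines the weights
\begin{equation}\label{eq:weights}
\pi_v(x,\theta)=\frac{2e^{c_v(x,\theta)}}{|\Theta_v|+\sum_{\theta'\in\Theta_v}e^{c_v(x,\theta')}} .
\end{equation}
The weights of a record sum to one initially and to at most two at all times.

The procedure is Algorithm~\ref{alg:tree}, where $\clip$ is projection onto $[-1,1]$. Each leaf turns its vector problem into $M$ scalar \emph{questions} by random projection. A node answers a question with Gaussian noise. With probability $1/2$ it also asks its parent and moves its weights toward the parent's answer. A parent has two children, so every window node receives $M$ questions on average, however long its window is. For this reason the pool size $k$ does not depend on $T$.

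\begin{algorithm}[t]
\caption{Tree estimator}\label{alg:tree}
\begin{algorithmic}[1]
\STATE {\bf Round $s$} (let $v$ be the leaf $\{s\}$):
\FOR{$r=1,\dots,M$}
\STATE Let $\ans_{s,r}=\frac1k\sum_{x\in X_v}\sum_{\theta}\pi_v(x,\theta)Q^v_s(x,\theta)$
\STATE Draw $\sigma$ uniformly from $\{\pm1\}^d$ and call \textsc{Ask}$(v,s,\sigma)$
\ENDFOR
\STATE Give $\ans_s=\frac1M\sum_r\ans_{s,r}$ to the analyst
\medskip
\STATE \textsc{Ask}$(v,s,\sigma)$ {\bf at a non-terminal node}:
\STATE \quad Let $\varphi(x,\theta)=\clip(\langle\sigma,Q^v_s(x,\theta)\rangle/B)$ and $p=\frac1k\sum_{x\in X_v}\sum_\theta\pi_v(x,\theta)\varphi(x,\theta)$
\STATE \quad Draw $\nu\sim\mathcal N(0,1)$ and a fair coin $b\in\{0,1\}$, and let $y=p+\alpha\nu$
\STATE \quad If $b=1$, let $y^+=\textsc{Ask}(\mathrm{parent}(v),s,\sigma)$ and update $c_v\leftarrow c_v+\frac12(y^+-y)\varphi$
\STATE \quad Return $y$
\medskip
\STATE \textsc{Ask}$(v,s,\sigma)$ {\bf at the terminal node}:
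\STATE \quad For the first $\kappa$ questions, return the mean of $\clip(\langle\sigma,Q_s(x)\rangle/B)$ over $k$ new records
\STATE \quad For later questions, return $0$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:tree}
For every analyst satisfying \eqref{eq:consistent}, Algorithm~\ref{alg:tree} ensures that
\[
\frac1T\sum_{s=0}^{T-1}\E\|\ans_s-\bar Q_s\|^2\le290\,(H+1)\ln(6/\alpha)\,\alpha^2 .
\]
It evaluates the maps $Q_s$ on at most $(\log_2M+\kappa)k$ records in total. For each window $I$, it evaluates the maps $Q^I_s$, $s\in I$, on one pool of $k$ records.
\end{lemma}

\noindent{\bf Remark:} A high-dimensional vector $\ans_s$ may reveal the records from which it was formed. This does no harm, because those records belong to a leaf that is never used again. A pool that lasts for several rounds releases only noisy scalars.

\section{Optimizing a Smooth Top-$K$ NDCG Surrogate}\label{sec:opt}

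We now reduce problem \eqref{eq:prob} to Section~\ref{sec:tree}. The algorithm runs in \emph{epochs} of $2^J$ steps of length $\eta$. Within an epoch we split the gradient into corrections at scales $\delta=2^{-j}$. The correction at scale $\delta$ has size about $\delta$, and it is needed $T=1/\delta$ times with relative accuracy $\alpha\approx\eta/\delta$. Finding a state to accuracy $\delta$ costs about $T^2$ calls, so using new blocks each time costs $T^3/\alpha^2$. But following the \emph{change} of a state through $W$ rounds costs only about $W^2$ calls. We therefore hide the state at the start of each window. Each height of the tree then costs about $T^2/\alpha^2=\eta^{-2}$ calls.

\medskip\noindent{\bf A gradient formula.}
Let $R_0=\lceil(C/\mu)\ln(1/\eta)\rceil$, and let $\zeta=(\xi_0,\dots,\xi_{R_0-1})$ be independent samples of block $i$. For $z=(u,\lambda)$ define
\begin{align*}
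A_i(\w,\lambda;\zeta)&=\frac1C\sum_{r=0}^{R_0-1}\prod_{e=1}^r\Big(I-\frac1C\nabla^2_{\lambda\lambda}L_i(\w,\lambda;\xi_e)\Big),\\
V_i(\w,z;\zeta)&=\Big[\nabla_\w\psi_i(\w,\lambda)-\nabla^2_{\w\lambda}L_i(\w,\lambda;\xi_0)A_i(\w,\lambda;\zeta)\nabla_\lambda\psi_i(\w,\lambda)\Big]f_i(u)+\psi_i(\w,\lambda)\nabla g_i(\w;\xi_0)\nabla f_i(u).
\end{align*}

\begin{lemma}\label{lem:V}
There is a constant $C_1\ge1$, depending only on $C$ and $\mu$, such that $z_i$ and $\nabla F$ are $C_1$-Lipschitz and
\begin{gather*}
\|V_i(\w,z;\zeta)\|_{L^2}\le C_1,\qquad
\|V_i(\w,z;\zeta)-V_i(\w',z';\zeta)\|_{L^2}\le C_1(\|\w-\w'\|+\|z-z'\|),\\
\Big\|\frac1n\sum_{i}\E V_i(\w,z_i(\w);\zeta)-\nabla F(\w)\Big\|\le C_1\eta .
\end{gather*}
\end{lemma}

The next lemma says that a change of state is cheaper to estimate than the state itself. This holds even for $\lambda_i$, whose change depends on its unknown value.

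\begin{lemma}\label{lem:loc}
Let $\eta\le\delta\le r\le1$, let $\w,\w'$ be within $O(1/\eta)$ of $\winit$, and let $\|\w-\w'\|\le r$. There are two procedures, each with error at most $\delta$ with probability at least $1-\eta$:
\begin{itemize}
\item $\Loc(i,\w,\delta)$ estimates $z_i(\w)$ with $\tO(\delta^{-2})$ oracle calls;
\item $\Inc(i,\w,\w',r,\delta)$ estimates $z_i(\w)-z_i(\w')$ with $\tO(r^2\delta^{-2})$ oracle calls.
\end{itemize}
\end{lemma}

\noindent{\bf Records.}
A record $x$ consists of a uniformly random block $i$ and of independent samples of that block for every procedure described below. Each sample is used in at most one oracle call, whose result is stored. A record can therefore be generated as it is needed.

\medskip\noindent{\bf Tracking the states.}
Let $\w_0,\w_1,\dots$ be the iterates of the current epoch. For $0\le j\le J$ and $0\le s<2^j$, define the \emph{anchor} $\w_{j,s}=\w_{s2^{J-j}}$. Put
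\[
\delta_j=2^{-j},\qquad\chi=\frac{2d_\lambda}{d_\lambda+2},\qquad\rho_j=\delta_j^{\chi/2},\qquad P_j=4(j+1)+2\lceil\rho_j/\delta_j\rceil+1 .
\]
Consecutive anchors of level $j$ are within $\delta_j$ of each other. Let $[\cdot]_j$ denote rounding to the lattice
\[
\mathbb L_j=\big(\delta_j/\lceil\sqrt{d_g}\rceil\big)\Z^{d_g}\times\delta_j\Z^{d_\lambda}.
\]
Rounding moves a point by at most $\frac12\sqrt{1+d_\lambda}\,\delta_j$. To absorb this factor we write $\varrho=\lceil\sqrt{d_\lambda}\,\rceil$, so that an estimate with error $\delta_j$ has error at most $2\varrho\delta_j$ after rounding. For $s\ge1$, let $s^-$ be $s$ with its lowest nonzero binary digit cleared. For a record with block $i$, define
\[
\tilde z_j(0)=[\Loc(i,\w_{j,0},\delta_j)]_j,\qquad
\tilde z_j(s)=\tilde z_j(s^-)+\big[\Inc(i,\w_{j,s},\w_{j,s^-},(s-s^-)\delta_j,\delta_j)\big]_j .
\]
To have finitely many hidden states, we use $\tilde z_j(s)$ only through its class in the finite group
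\[
\Theta_j=\mathbb L_j\big/\big(\varrho P_j\delta_j\Z^{d_g+d_\lambda}\big).
\]
Let $\bar z_j(s)=\Loc(i,\w_{j,s},\rho_j)$ be a separate coarse estimate. For a class $\vartheta\in\Theta_j$, let $\dec_{j,s}(\vartheta)$ be its unique representative in the half-open cube with center $\bar z_j(s)$ and side $\varrho P_j\delta_j$. The tracked state is $\hat z_j(s)=\dec_{j,s}(\tilde z_j(s))$.

\medskip\noindent{\bf The corrections.}
Let $\Gamma=\varrho(6J+2)+C_1$ and $D=C_1(1+\Gamma)$. For $j\ge1$ write $s'=\lfloor s/2\rfloor$. For $z\in\mathbb L_j$ and $z'\in\mathbb L_{j-1}$ set
\begin{equation}\label{eq:Y}
Y_{j,s}(z,z';\zeta)=\frac{\I(\|z-z'\|\le\Gamma\delta_j)}{D\delta_j}\Big(V_i(\w_{j,s},z;\zeta)-V_i(\w_{j-1,s'},z';\zeta)\Big).
\end{equation}
Since $\|\w_{j,s}-\w_{j-1,s'}\|\le\delta_j$, Lemma~\ref{lem:V} gives $\|Y_{j,s}(z,z';\zeta)\|_{L^2}\le1$. Section~\ref{sec:tree} needs bounded vectors, so we split a vector $Y$ into the layers $Y^{[0]}=Y\,\I(\|Y\|\le1)$ and $Y^{[l]}=Y\,\I(2^{l-1}<\|Y\|\le2^l)$ for $l\ge1$. For $0\le l\le J-j$ let
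\begin{equation}\label{eq:Z}
Z_{j,l,s}(x;z,z')=\Pi_{\Ball}\Big(\frac1{J2^l}\sum_{e=1}^{4^l}Y_{j,s}(z,z';\zeta_e)^{[l]}\Big),
\end{equation}
where $\Pi_\Ball$ is projection onto $\Ball$. The record holds an independent $\zeta_e$ for each value of $(j,l,s,\lambda,\lambda',e)$, where $\lambda,\lambda'$ are the lower-level parts of $z,z'$.

For each pair $(j,l)$ we run an independent copy of Algorithm~\ref{alg:tree} with $T=2^j$, $\alpha=2^{j+l}\eta$, $\Theta=\Theta_j\times\Theta_{j-1}$ and
\begin{equation}\label{eq:Q}
Q_s(x)=Z_{j,l,s}\big(x;\hat z_j(s),\hat z_{j-1}(s')\big).
\end{equation}
For a window $I$ with first index $s_0$, the candidate map is
\begin{equation}\label{eq:QI}
Q^I_s(x,(\vartheta,\vartheta'))=Z_{j,l,s}\Big(x;\ \dec_{j,s}\big(\vartheta+\tilde z_j(s)-\tilde z_j(s_0)\big),\ \dec_{j-1,s'}\big(\vartheta'+\tilde z_{j-1}(s')-\tilde z_{j-1}(s_0')\big)\Big).
\end{equation}
Let $\theta_I(x)$ be the pair of classes of $\tilde z_j(s_0)$ and $\tilde z_{j-1}(s_0')$. Then \eqref{eq:consistent} holds for every record, including those on which $\Loc$ or $\Inc$ fails. All maps of round $s$ are determined once $\w_{j,s}$ is known. The complete method is Algorithm~\ref{alg:main}.

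\begin{algorithm}[t]
\caption{Tree-SONG}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\winit$, $J$, $\Nep$; set $\eta=2^{-J}$ and $\w_0=\winit$
\FOR{each of $\Nep$ epochs}
\STATE Let $\widehat G$ be the mean of $V_i(\w_0,\hat z_0(0);\zeta)$ over $4^J$ new records
\STATE Start a new tree estimator for each $(j,l)$ with $1\le j\le J$ and $0\le l\le J-j$
\FOR{$t=0,\dots,2^J-1$}
\STATE Let $s_j=\lfloor t/2^{J-j}\rfloor$ for each $j$
\STATE For each $(j,l)$ such that $2^{J-j}$ divides $t$, run round $s_j$ with \eqref{eq:Q} and \eqref{eq:QI} to get $\ans^{j,l}_{s_j}$
\STATE Compute $\m_t=\widehat G+\sum_{j,l}DJ2^{-j-l}\,\ans^{j,l}_{s_j}$
\STATE Update $\w_{t+1}=\w_t-\eta\,\m_t/\|\m_t\|$ (no move if $\m_t=0$)
\ENDFOR
\STATE Start the next epoch from $\w_{2^J}$
\ENDFOR
\STATE Among all steps of all epochs, keep the half with the smallest $\|\m_t\|$
\ENSURE the iterate $\w_\tau$ of a uniformly random kept step
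\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $\epsilon\in(0,1]$. With $\Nep=\lceil4\Delta_F/\epsilon\rceil$ and $J$ as in \eqref{eq:J}, Algorithm~\ref{alg:main} returns a point with $\E\|\nabla F(\w_\tau)\|^2\le\epsilon^2$. It makes $\tO(\epsilon^{-2})$ updates of $\w$ and at most
\[
\tO\Big(\sqrt{d_g}\;\epsilon^{-\max\{3,\ 4-\frac4{d_\lambda+2}\}}\Big)
\]
oracle calls. In particular, $\tO(\sqrt{d_g}\,\epsilon^{-3})$ calls suffice when $d_\lambda\le2$.
\end{thm}

\begin{thm}\label{thm:ndcg}
Suppose that $|h_q|\le c_h$, that $\nabla_\w h_q$ and $\nabla^2_\w h_q$ are uniformly bounded, that $c>2c_h$ and $K<N_q$, and that $\psi$ is bounded, Lipschitz and smooth. Then Tree-SONG finds an $\epsilon$-stationary point of the NDCG surrogate, or of the top-$K$ NDCG surrogate, with $\tO(\epsilon^{-3})$ evaluations of scores and their gradients. The bound depends on these constants and on $\tau_1,\tau_2$. It does not depend on $|\cS|$, the number of queries, the list lengths $N_q$, or $d$.
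\end{thm}

\noindent{\bf Remark:} The exponent $3$ is optimal in the following sense. \citet[Theorem~2]{arjevani} prove that zero-respecting algorithms need $\Omega(\epsilon^{-3})$ calls to a mean-square smooth gradient oracle of bounded variance, even with exact function values. Their instance is a rescaling of a chain $F_T$ with $|F_T|\le12T$ and $\|\nabla F_T\|\le23\sqrt T$, and after rescaling it is bounded and Lipschitz uniformly in $\epsilon$. Take it as $g_1$, with $n=1$, $\psi_1\equiv1$, $L_1=\lambda^2/2$, and $f_1$ equal to the identity on the range of $g_1$. This is an instance of \eqref{eq:prob} that satisfies both assumptions. Tree-SONG is zero-respecting, since it moves in the span of the gradients it has received. Their Theorem~3 gives the same bound for all randomized algorithms when boundedness and Lipschitz continuity are not required.

\section{Conclusion}

The NDCG and top-$K$ NDCG surrogates can be optimized with $\tO(\epsilon^{-3})$ oracle calls for any number of query-item pairs. Up to logarithms and the constants of the problem, the nested structure therefore costs no more calls than an ordinary smooth loss. The proof uses the low dimension of the state of each block, and it needs no additional smoothness. We do not know whether the factor $\sqrt{d_g}$ or the exponent for $d_\lambda\ge3$ is optimal. Nor do we know whether the arithmetic cost can be reduced to $\tO(d\epsilon^{-3})$ under the same assumptions.

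\appendix

\section{Per-iteration Complexity}\label{app:cost}

For $d_g=d_\lambda=1$, Tree-SONG makes $\tO(1/\epsilon)$ oracle calls per update on average. Given the oracle outputs, a node answers a question with $\tO(k|\Theta|d)$ arithmetic operations. The quantities $k$, $M$, $T$ and $|\Theta|$ are polynomial in $1/\epsilon$. Total time and memory are thus $d\cdot\mathrm{poly}(1/\epsilon)$, and no table indexed by all $n$ blocks is kept. For general dimensions $|\Theta|$ is exponential in $d_g+d_\lambda$, and so is the arithmetic cost.

\section{Convergence Analysis}

\subsection{Analysis of the NDCG Surrogates}\label{app:ndcg}

\begin{proof}[Proof of Theorem~\ref{thm:ndcg}]
We check the hypotheses of Theorem~\ref{thm:main}. Let $\xi$ be a uniform item of $\cS_q$, and define the estimates \eqref{eq:oracle} by replacing each average over $\cS_q$ with its term at $\xi$. An oracle call then needs $O(1)$ scores and gradients. Each estimate has a bounded derivative in $(\w,\lambda)$ and differs from its mean by a bounded amount, uniformly in $\xi$ and $q$. Moreover, $\tau_2\le\nabla^2_{\lambda\lambda}L_q(\w,\lambda;\xi)\le\tau_2+1/(4\tau_1)$. The function $\psi(h_q(\x^q_i;\w)-\lambda)$ is bounded, Lipschitz and smooth.

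We have $g_{q,i}\ge c_\ell:=(c-2c_h)^2$, and $2^{y^q_i}-1$ is at most the ideal DCG. Since $N_q/(N_qu+1)\le1/u$, the function $f_{q,i}$ and its first two derivatives are bounded on $[c_\ell/2,\infty)$ uniformly in $N_q$. Multiply $f_{q,i}$ by a fixed smooth cutoff that vanishes below $c_\ell/2$ and equals one above $c_\ell$. This extends it to $\R$ and leaves $F$ unchanged. Finally, the optimality condition for $\lambda_q$ gives $(K+\varepsilon)/N_q+\tau_2\lambda_q\in(0,1)$, so $|\lambda_q|\le1/\tau_2$. Both assumptions hold with $d_g=d_\lambda=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We need two further lemmas. Write $\bar Q^{j,l}_s$ for the mean of \eqref{eq:Q} over a new record, with the iterates held fixed. In the same way, let $G_j(s)=\E V_i(\w_{j,s},\hat z_j(s);\zeta)$, where $\zeta$ is independent of $\hat z_j(s)$ given $i$.

\begin{lemma}\label{lem:bias}
For every fixed sequence of iterates that has steps of length at most $\eta$ and stays within $O(1/\eta)$ of $\winit$, and for every step $t$ of an epoch,
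\[
\Big\|G_0(0)+\sum_{j=1}^J\sum_{l=0}^{J-j}DJ2^{-j-l}\bar Q^{j,l}_{s_j}-\nabla F(\w_t)\Big\|=O(J^2\eta).
\]
\end{lemma}

\begin{lemma}\label{lem:cost}
An epoch makes $\tO(\sqrt{d_g}\,\eta^{-\max\{2,1+\chi\}})$ oracle calls.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The choice of $J$ below has $\eta\le\epsilon$. All iterates are then within $\Nep=O(1/\eta)$ of $\winit$.

Fix an epoch and a pair $(j,l)$. The rest of the algorithm uses independent randomness and sees this estimator only through its outputs. It is therefore an analyst in the sense of Section~\ref{sec:tree}. We have
\begin{equation}\label{eq:theta}
|\Theta_j|=(\varrho P_j)^{d_g+d_\lambda}\lceil\sqrt{d_g}\rceil^{d_g},\qquad\text{so}\qquad\ln|\Theta|=O\big(d_g(J+\ln d_g)\big).
\end{equation}
Hence $H=O(J+\ln d_g)$, and also $\ln(6/\alpha)=O(J)$. When $t$ is uniform in the epoch, $s_j$ is uniform in $\{0,\dots,2^j-1\}$. Lemma~\ref{lem:tree}, with $\alpha=2^{j+l}\eta$ and $D=O(J)$, gives
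\[
\big\|DJ2^{-j-l}(\ans^{j,l}_{s_j}-\bar Q^{j,l}_{s_j})\big\|_{L^2}=O\big(J^2(J+\ln d_g)\eta\big),
\]
where the norm includes the random choice of $t$. There are at most $J^2$ pairs $(j,l)$. Lemma~\ref{lem:V} gives $\|\widehat G-G_0(0)\|_{L^2}\le C_1\eta$.

Let $\mathrm{err}_t=\|\m_t-\nabla F(\w_t)\|$, and let $\overline{\mathrm{err}}$ be its root mean square over all steps of all epochs. Lemma~\ref{lem:bias} and Minkowski's inequality show that, for a constant $C_2$,
\[
\|\overline{\mathrm{err}}\|_{L^2}\le C_2(J+\ln d_g)^5\eta .
\]
Let $J$ be the least positive integer with
\begin{equation}\label{eq:J}
\big(C_1+4C_2(J+\ln d_g)^5\big)2^{-J}\le\epsilon/2 .
\end{equation}
Then $\eta\le\epsilon$ and $1/\eta=\tO(1/\epsilon)$.

By the smoothness of $F$,
\[
F(\w_{t+1})\le F(\w_t)-\eta\|\m_t\|+\eta\,\mathrm{err}_t+C_1\eta^2/2 .
\]
Sum this over all $\Nep/\eta$ steps. On every run, the average of $\|\m_t\|$ is at most $\Delta_F/\Nep+\overline{\mathrm{err}}+C_1\eta/2$. At each kept step, $\|\m_t\|$ is at most twice this average. Since half of the steps are kept, $\E\,\mathrm{err}_\tau^2\le2\E\,\overline{\mathrm{err}}^2$. Therefore
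\[
\|\nabla F(\w_\tau)\|_{L^2}\le\frac{2\Delta_F}{\Nep}+C_1\eta+(2+\sqrt2)\|\overline{\mathrm{err}}\|_{L^2}\le\epsilon .
\]
The number of updates is $\Nep/\eta=\tO(\epsilon^{-2})$. By Lemma~\ref{lem:cost}, the number of calls is $\tO(\sqrt{d_g}\,\epsilon^{-\max\{3,2+\chi\}})$. Finally, $2+\chi=4-4/(d_\lambda+2)$.
\end{proof}

\subsection{Proofs of Lemmas}

\subsubsection{Proof of Lemma~\ref{lem:tree}}

\begin{proof}
The counts of evaluations can be read from the algorithm. We prove the error bound.

There are $TM$ questions. Attach to each question, in advance, independent coins and Gaussian variables for all heights. A question reaches height $h$ exactly when its first $h$ coins equal one. The number $R$ of questions received by a node is thus determined by the coins and is binomial. Its mean $\bar R$ equals $M$ for a window node, lies in $[1,M]$ for a path node, and equals $1/2$ for the terminal node. We will use $\E e^{tR}\le\exp(\bar R(e^t-1))$ for $t\ge0$.

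The \emph{target} of a question $(s,\sigma)$ is $\bar\varphi=\E_{x\sim\cD}\,\clip(\langle\sigma,Q_s(x)\rangle/B)$. By \eqref{eq:consistent}, it equals $\E_x\varphi(x,\theta_v(x))$ at every non-terminal node $v$ that receives the question.

In Steps 1--3, fix a non-terminal node $v$. Let $X=(x_1,\dots,x_k)$ be its pool and let $m=|\Theta_v|$. For both kinds of node,
\begin{equation}\label{eq:lnm}
\ln m\le\alpha^2\bar R\le M .
\end{equation}
Index the questions that $v$ receives by $r=1,\dots,R$. Put $e_r=y_r-\bar\varphi_r$. When $b_r=1$, put $e_r^+=y_r^+-\bar\varphi_r$ and $\beta_r=(e_r^+-e_r)/2$. The update is then $c_v\leftarrow c_v+\beta_r\varphi_r$.

\medskip\noindent\emph{Step 1: a potential.}
For a function $c$ on $\cX\times\Theta_v$, define
\[
\Phi(c)=\E_{x\sim\cD}\,c(x,\theta_v(x)),\qquad
\Psi(c)=\frac1k\sum_{x\in X}2\ln\Big(\frac12+\frac1{2m}\sum_{\theta}e^{c(x,\theta)}\Big).
\]
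Both vanish at $c=0$. By \eqref{eq:weights}, the derivative of $\beta\mapsto\Psi(c_v+\beta\varphi_r)$ at zero is $p_r$. Its second derivative is twice an average of variances of $[-1,1]$-valued variables, so it is at most $2$. An update therefore increases $\Phi-\Psi$ by at least
\[
\beta_r(\bar\varphi_r-p_r)-\beta_r^2=\beta_r(\alpha\nu_r-e_r)-\beta_r^2=\frac{e_r^2-(e_r^+)^2}{4}+\alpha\beta_r\nu_r .
\]
Given that a question reaches $v$, its coin $b_r$ is independent of $e_r$. Its noise $\nu_r$ is independent of $(p_r,b_r,y_r^+)$, because the parent is not told $y_r$. As $\beta_r=(y_r^+-p_r-\alpha\nu_r)/2$, the last term has conditional mean $-\alpha^2/2$. Let $c$ be the final value of $c_v$. Summing over the questions and multiplying by $8$, we obtain
\begin{equation}\label{eq:node}
\E\sum_re_r^2\le2\,\E\sum_{r:\,b_r=1}(e_r^+)^2+2\alpha^2\bar R+8\,\E[\Phi(c)-\Psi(c)].
\end{equation}

\noindent\emph{Step 2: replacing one record.}
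Let $\cR$ collect all randomness except the pool and the Gaussian variables of $v$. It includes all coins, so it determines $R$. Until $v$ has answered its last question, it affects the rest of the interaction only through $y=(y_1,\dots,y_R)$. This is true for a leaf too, since its vector $\ans_s$ is released afterwards. Hence $\varphi_r$ and the value of $c_v$ before question $r$, viewed as functions on all of $\cX\times\Theta_v$, are determined by $(\cR,y_{<r})$. Likewise $c$ and $\theta_v$ are determined by $(\cR,y)$. Given $(\cR,X,y_{<r})$, the answer $y_r$ is normal with variance $\alpha^2$ and mean $p_r(X)=p_r(X;\cR,y_{<r})$.

Let $X'$ be $X$ with $x_1$ replaced by an independent record. The weights of a record sum to at most two and $|\varphi_r|\le1$. So $a_r=(p_r(X')-p_r(X))/\alpha$ satisfies $|a_r|\le4/(k\alpha)$. Given $\cR$, the density of $y$ under $X'$ divided by its density under $X$ is
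\[
\omega=\prod_{r=1}^R\exp(a_r\nu_r-a_r^2/2),\qquad\text{and}\qquad\E\omega=1 .
\]
For $2\le\iota\le\kappa$, integrate out $\nu_R,\dots,\nu_1$ in turn. Using $(k\alpha)^2\ge16\kappa^2M$, and then $e^t-1\le2t$ on $[0,1]$, we get
\[
\E\omega^\iota\le\E\exp\Big(\frac{\iota(\iota-1)R}{2\kappa^2M}\Big)\le\exp\Big(\frac{\iota(\iota-1)\bar R}{\kappa^2M}\Big).
\]
Take $\iota=2$ and $\iota=\kappa$. Since $(\omega-2)_+^2\le2^{2-\kappa}\omega^\kappa$ and $2^{\kappa/2}=32M^2$,
\begin{equation}\label{eq:omega}
\E(\omega-1)^2\le\frac{4\bar R}{\kappa^2M}\le\alpha^2\bar R,\qquad
\|(\omega-2)_+\|_{L^2}\le\frac{\sqrt e}{16M^2}.
\end{equation}

\noindent\emph{Step 3: bounding the potential.}
Let $U=c(x_1,\theta_v(x_1))-\ln m$. Given the coins, every answer has $L^2$ norm at most $3$, and so does every $\beta_r$. Since $|c|\le\sum_r|\beta_r|$ and $\E R^2\le2M^2$, \eqref{eq:lnm} gives $\|U\|_{L^2}\le6M$.

Weighting by $\omega$ makes $y$ distributed as the answers of the pool $X'$. Under this law $x_1$ is independent of $(\cR,y)$, while $(\cR,y)$ keeps its original distribution. Thus
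\[
\E[\omega U]=\E\Phi(c)-\ln m .
\]
Let $\gamma(U)=2\ln((1+e^U)/2)$. Keep only the term $\theta=\theta_v(x)$ in $\Psi$ and use the symmetry of the pool. This gives $\E\Psi(c)\ge\E\gamma(U)$.

For $0\le\omega\le2$, the convex conjugate of $\gamma$ is $\omega\ln\omega+(2-\omega)\ln(2-\omega)$. It is at most $2(\omega-1)^2$, because $\ln t\le t-1$. For $\omega>2$, write $\omega U=2U+(\omega-2)U$ and use the case $\omega=2$. In both cases
\[
\omega U-\gamma(U)\le2(\omega-1)^2+(\omega-2)_+|U| .
\]
By \eqref{eq:lnm}, \eqref{eq:omega} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:regret}
\E[\Phi(c)-\Psi(c)]\le\ln m+2\alpha^2\bar R+\frac1M\le4\alpha^2\bar R .
\end{equation}

\noindent\emph{Step 4: summing over heights.}
Let $\cE_h$ be the expected sum of the squared errors of all answers at height $h$, divided by their expected number $TM2^{-h}$. Substitute \eqref{eq:regret} into \eqref{eq:node} and sum over the nodes of height $h$. The questions they forward are exactly those received at height $h+1$. Hence
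\[
\cE_h\le\cE_{h+1}+34\alpha^2\qquad(0\le h\le H).
\]
At the terminal node, each of the first $\kappa$ answers has conditional mean squared error at most $1/k\le\alpha^2$. Each later answer has squared error at most $1$, and $\E(R-\kappa)_+\le2^{-\kappa}\E2^R\le2^{-\kappa}\sqrt e$. So $\cE_{H+1}\le\alpha^2+2^{1-\kappa}\sqrt e\le2\alpha^2$, and therefore $\cE_0\le36(H+1)\alpha^2$.

\medskip\noindent\emph{Step 5: from scalars to vectors.}
Consider question $r$ at leaf $s$, and condition on the history before its $\sigma$ is drawn. Then $\ans_{s,r}-\bar Q_s$ is fixed. It equals $\int\mathbf u\,d\varsigma(\mathbf u)$ for a signed measure $\varsigma$ on $\Ball$ of total variation at most $3$, and
\[
\langle\sigma,\ans_{s,r}-\bar Q_s\rangle=B(p_r-\bar\varphi_r)+\int\Big(\langle\sigma,\mathbf u\rangle-B\,\clip(\langle\sigma,\mathbf u\rangle/B)\Big)\,d\varsigma(\mathbf u).
\]
For $\mathbf u\in\Ball$, Hoeffding's inequality gives
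\[
\E_\sigma(|\langle\sigma,\mathbf u\rangle|-B)_+^2\le\int_0^\infty4t\,e^{-(B+t)^2/2}\,dt\le4e^{-B^2/2}.
\]
The integral against $\varsigma$ therefore has $L^2$ norm at most $6e^{-B^2/4}=\alpha$. Now $\E_\sigma\langle\sigma,\mathbf v\rangle^2=\|\mathbf v\|^2$ for every $\mathbf v$, and $\E(p_r-\bar\varphi_r)^2\le\E e_r^2$. It follows that
\[
\E\|\ans_{s,r}-\bar Q_s\|^2\le2B^2\,\E e_r^2+2\alpha^2 .
\]
Average over $r$ and $s$ and apply Jensen's inequality. The result is at most $2B^2\cE_0+2\alpha^2\le290(H+1)\ln(6/\alpha)\alpha^2$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:V}}

\begin{proof}
By the implicit function theorem, $\nabla\lambda_i=-\nabla^2_{\w\lambda}L_i[\nabla^2_{\lambda\lambda}L_i]^{-1}$, which has norm at most $C/\mu$. So $z_i$ is Lipschitz. Let $\bar V_i$ be $V_i$ with exact derivatives, and with $[\nabla^2_{\lambda\lambda}L_i]^{-1}$ in place of $A_i$. The chain rule gives $\nabla F(\w)=\frac1n\sum_i\bar V_i(\w,z_i(\w))$. All factors of $\bar V_i$ are bounded and Lipschitz, so $\nabla F$ is Lipschitz.

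Each factor in the definition of $A_i$ has norm at most $1-\mu/C$. Hence $\|A_i\|\le1/\mu$, and by independence
\[
\|\E A_i-[\nabla^2_{\lambda\lambda}L_i]^{-1}\|\le(1-\mu/C)^{R_0}/\mu\le\eta/\mu .
\]
Change one factor at a time and use Assumption~\ref{ass:2}. This shows that $A_i$ is Lipschitz into $L^2$ with constant at most $C^{-1}\sum_{r\ge1}r(1-\mu/C)^{r-1}=C/\mu^2$.

The two estimates that use $\xi_0$ have $L^2$ norm at most $2C$, are $C$-Lipschitz into $L^2$, and are independent of $A_i$. The other factors of $V_i$ are deterministic, bounded and Lipschitz. The $L^2$ bound follows, and changing one factor at a time gives the Lipschitz bound. By independence, $\|\E V_i-\bar V_i\|\le C^3\eta/\mu$, which gives the last claim.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:loc}}

\begin{proof}
We use two standard facts.

(a) Suppose that independent copies of a Euclidean random vector have variance at most $v^2$. The geometric median of means estimates their mean within $\delta$, with failure probability $\beta\le1/2$, from $O((1+v^2/\delta^2)\log(1/\beta))$ copies \citep{minsker}. Each procedure below forms $\tO(1)$ such estimates from new samples, and we divide the failure probability $\eta$ among them.

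(b) For a $\mu$-strongly convex and $C$-smooth function, a gradient step of size $1/C$ is a $(1-\mu/C)$-contraction. Suppose that every gradient has error at most $\mu\delta/8$ and that the initial distance to the minimizer is at most $D_0$. After $O(\log(2+D_0/\delta))$ steps the distance is at most $\delta/4$. The same holds if each step is projected onto a convex set containing the minimizer.

\emph{The procedure $\Loc$.} Estimate $g_i(\w)$ within $\delta/2$ by (a). Estimate $\lambda_i(\w)$ by (b), starting from zero and estimating each gradient by (a). The initial distance is at most $\Lambda+O(1/\eta)$. The cost is $\tO(\delta^{-2})$.

\emph{The procedure $\Inc$.} The difference $g_i(\w;\xi)-g_i(\w';\xi)$ has variance at most $C^2r^2$. Estimate its mean within $\delta/2$ by (a).

For the lower level, first find $\bar\lambda$ with $\|\bar\lambda-\lambda_i(\w')\|\le c_0\delta/r$ as in $\Loc$, where $c_0$ is a small constant. This costs $\tO(r^2/\delta^2)$. Let $\mathbf t=\nabla_\lambda L_i(\w',\bar\lambda)$, so that $\|\mathbf t\|\le Cc_0\delta/r$. Define the tilted minimizer
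\[
\lambda^{\mathbf t}(\mathbf v)=\arg\min_\lambda\ L_i(\mathbf v,\lambda)-\langle\mathbf t,\lambda\rangle .
\]
Then $\lambda^{\mathbf t}(\w')=\bar\lambda$, and $\|\lambda^{\mathbf t}(\mathbf v)-\lambda_i(\mathbf v)\|\le\|\mathbf t\|/\mu$ for every $\mathbf v$. The Jacobians of $\lambda^{\mathbf t}$ and $\lambda_i$ are the values of $-\nabla^2_{\w\lambda}L_i[\nabla^2_{\lambda\lambda}L_i]^{-1}$ at $(\mathbf v,\lambda^{\mathbf t}(\mathbf v))$ and at $(\mathbf v,\lambda_i(\mathbf v))$. This matrix is bounded by $C/\mu$ and is $O(1)$-Lipschitz. Integrating along the segment from $\w'$ to $\w$, we find that for small enough $c_0$
\[
\big\|\big(\lambda^{\mathbf t}(\w)-\bar\lambda\big)-\big(\lambda_i(\w)-\lambda_i(\w')\big)\big\|=O(r\|\mathbf t\|)\le\delta/4 .
\]
It remains to find $\lambda^{\mathbf t}(\w)$ within $\delta/4$ and to subtract $\bar\lambda$. This point lies in the ball of radius $Cr/\mu$ around $\bar\lambda$, and we apply (b) with projection onto that ball. The vector $\mathbf t$ need not be known. The gradient of the tilted function is the mean of
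\[
\nabla_\lambda L_i(\w,\lambda;\xi)-\nabla_\lambda L_i(\w',\bar\lambda;\xi),
\]
and this has variance $O(r^2)$ on the ball. By (a), each step costs $\tO(r^2/\delta^2)$ calls. The total error is at most $\delta/2+\delta/4+\delta/4$. All sample sizes are fixed in advance, so the cost bounds hold even when an estimate fails.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:bias}}

\begin{proof}
\emph{Tracking error.} The vector $\tilde z_j(s)$ is a sum of at most $j+1$ rounded estimates, whose targets telescope to $z_i(\w_{j,s})$. With probability at least $1-(j+2)\eta$, all of them succeed and so does $\bar z_j(s)$. In that event
\[
\|\tilde z_j(s)-z_i(\w_{j,s})\|\le2\varrho(j+1)\delta_j,\qquad
\|\tilde z_j(s)-\bar z_j(s)\|\le2\varrho(j+1)\delta_j+\rho_j<\varrho P_j\delta_j/2 ,
\]
so $\hat z_j(s)=\tilde z_j(s)$. Whether or not the event occurs, $V_i$ has conditional $L^2$ norm at most $C_1$. Lemma~\ref{lem:V} therefore gives
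\begin{equation}\label{eq:b1}
\|G_J(t)-\nabla F(\w_t)\|=O(J\eta).
\end{equation}

\emph{The test in \eqref{eq:Y}.} Let $j\ge1$. If the trackers at levels $j$ and $j-1$ both succeed, then
\[
\|\hat z_j(s)-\hat z_{j-1}(s')\|\le2\varrho(j+1)\delta_j+4\varrho j\delta_j+C_1\delta_j\le\Gamma\delta_j .
\]
The indicator in \eqref{eq:Y} thus vanishes with probability $O(J\eta)$. For $Y=Y_{j,s}(\hat z_j(s),\hat z_{j-1}(s');\zeta)$ this gives
\begin{equation}\label{eq:b2}
\|G_j(s)-G_{j-1}(s')-D\delta_j\E Y\|=O(J\eta).
\end{equation}

\emph{The layers.} Condition on $i$ and on the two tracked states. The samples $\zeta_e$ selected in \eqref{eq:Z} are then independent copies of $\zeta$, and $\E\|Y\|^2\le1$. The omitted layers satisfy
\[
\big\|\E\,Y\,\I(\|Y\|>2^{J-j})\big\|\le2^{j-J}.
\]
Let $S$ be the number of nonzero terms in the sum \eqref{eq:Z}. It is binomial, with mean at most $4$ by Markov's inequality. Before projection the vector in \eqref{eq:Z} has norm at most $S/J$ and mean $2^l\E Y^{[l]}/J$. Projection moves it by at most $(S-J)_+/J$. Hence
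\[
\|J2^{-l}\E Z_{j,l,s}-\E Y^{[l]}\|\le2^{-l}\E(S-J)_+\le2^{-l-J}\E2^S\le e^42^{-l}\eta .
\]
Sum over $l$, remove the conditioning, and multiply by $D\delta_j$:
\begin{equation}\label{eq:b3}
\Big\|D\delta_j\E Y-\sum_{l=0}^{J-j}DJ2^{-j-l}\bar Q^{j,l}_s\Big\|\le D(1+2e^4)\eta=O(J\eta).
\end{equation}
Finally, $s_J=t$, $s_{j-1}=\lfloor s_j/2\rfloor$ and $s_0=0$. So $G_J(t)=G_0(0)+\sum_{j=1}^J\big(G_j(s_j)-G_{j-1}(s_{j-1})\big)$. Combining this with \eqref{eq:b1}--\eqref{eq:b3} proves the lemma.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:cost}}

\begin{proof}
Computing $\widehat G$ costs $\tO(4^J)$. Fix $(j,l)$. By \eqref{eq:par} and \eqref{eq:theta}, the pool size is $k=\tO(\sqrt{d_g}\,4^{J-j-l})$. Consider one record in the pool of a window $I$ with length $W$ and first index $s_0$. Evaluating \eqref{eq:QI} for all $s\in I$ and all hidden states needs three kinds of calls.

\emph{Increments.} If $s\in I\setminus\{s_0\}$, then $s^-\in I$. So $\tilde z_j(s)-\tilde z_j(s_0)$ is a sum of increments inside $I$, and $\tilde z_j(s_0)$ itself is never computed. For $2^b<W$, exactly $W/2^{b+1}$ of these increments have $s-s^-=2^b$. By Lemma~\ref{lem:loc} they cost $\tO(\sum_bW2^{-b-1}4^b)=\tO(W^2)$ in total. The indices $\lfloor s/2\rfloor$ form a window of length $\max\{1,W/2\}$, so the same bound holds at level $j-1$.

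\emph{Coarse estimates.} For each $s$, the estimates $\bar z_j(s)$ and $\bar z_{j-1}(s')$ cost $\tO(\rho_j^{-2})=\tO(2^{j\chi})$.

\emph{Gradient samples.} The oracle outputs used in \eqref{eq:Y} depend on $(z,z')$ only through $(\lambda,\lambda')$. For a fixed record and a fixed $s$, the decoder produces $(\varrho P_j)^{d_\lambda}=\tO(2^{j\chi})$ values of $\lambda$. Here we used $d_\lambda(1-\chi/2)=\chi$. For each of them, at most $(\Gamma+1)^{d_\lambda}=\tO(1)$ values of $\lambda'$ can pass the test in \eqref{eq:Y}. Each such pair needs $4^lR_0$ two-point calls.

The record therefore costs $\tO(W^2+W4^l2^{j\chi})$. There are $2^j/W$ windows of length $W$, and $j+1$ lengths. All window nodes together cost $k\cdot\tO(4^j+4^l2^{j(1+\chi)})$.

A record at a path node or at the terminal node needs at most the calls above with $W=2^j$, together with $\tilde z_j(0)$ and $\tilde z_{j-1}(0)$. These two cost $\tO(4^j)$, and there are $\tO(k)$ such records. The total for $(j,l)$ is thus
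\[
\tO\Big(\sqrt{d_g}\,4^{J-j-l}\big(4^j+4^l2^{j(1+\chi)}\big)\Big)=\tO\Big(\sqrt{d_g}\,4^J\max\{1,2^{J(\chi-1)}\}\Big).
\]
Summing over the at most $J^2$ pairs $(j,l)$ completes the proof.
\end{proof}

\end{document}
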